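# How Fast Can a Fixed-Point Based Algorithm Be? Two-Step Inertia Beyond FISTA and a Barrier for Forward–Backward Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Many algorithms for convex bilevel optimization access the inner objective $f+g$ only through its forward–backward operator. We ask what this restriction costs. After $N$ steps, FISTA has worst-case error $(2+o(1))LR^2/N^2$, while the optimal method with separate access to $f$ and $g$ has error $(1+o(1))LR^2/N^2$. We prove that, for step sizes at most $1/L$, the best constant of a fixed-point method is neither of these: it lies between $4/3$ and $1.575$. The lower bound covers all deterministic methods, and it exceeds $1$ for every step-size bound below $2/L$. A two-step inertial rule with a negative second parameter already attains $5/3$. For the regularized least-squares problems of extreme learning machines, the same rule attains $4/3$, and we find the exact limit on its second parameter.

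2020 *Mathematics Subject Classification.* 47H09, 65K10, 90C25, 90C60.

*Key words and phrases.* Forward–backward operator; two-step inertial algorithm; oracle complexity; convex bilevel optimization.

## 1. INTRODUCTION

Convex bilevel optimization is used in machine learning to select one model among all minimizers of a training loss. The problem is to minimize a strongly convex function $\varphi$ over

$$S_*=\operatorname{argmin}_{x\in H}\{F(x):=f(x)+g(x)\},\tag{1.1}$$

where $H$ is a Euclidean space, $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. We assume $S_*\ne\emptyset$ and write $F^*=\min F$. The set $S_*$ consists of the fixed points of the forward–backward operator

$$T_c=\operatorname{prox}_{cg}(I-c\nabla f),$$

which is nonexpansive for $0<c<2/L$. We put $T=T_{1/L}$.

A large family of algorithms uses the inner problem only through this operator. It includes BiG-SAM of Sabach and Shtern [18] and its inertial version by Shehu et al. [19]. Suantai and Janngam [20] combined viscosity and S-iteration steps with the two-step extrapolation

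$$y_n=x_{n-1}+\theta_n(x_{n-1}-x_{n-2})+\delta_n(x_{n-2}-x_{n-3}),\qquad\delta_n<0.\tag{1.2}$$

They observed faster convergence in experiments, but gave no rate. Extrapolations with several terms were studied earlier by Liang et al. [12] and by Iyiola and Shehu [7].

Let $R$ bound the distance from the starting point to $S_*$. Beck and Teboulle [1] showed that FISTA, which has one inertial term, gives $F(x_N)-F^*\le2LR^2/(N+1)^2$ after $N$ evaluations of $T$. Kim and Fessler [10] optimized a relaxed worst-case bound over fixed-step methods built from $T$, and recovered FISTA. To our knowledge, no leading constant below $2$ has been proved for a method that only evaluates $T$.

Smaller constants are available when $\nabla f$ and $\operatorname{prox}_{cg}$ are called separately, as in the method POGM of Taylor et al. [21]. Jang et al. [8] reached the constant $1$ with OptISTA and proved that it is optimal in that model.

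This suggests a question. *Is FISTA optimal among fixed-point methods, or can further inertial and averaging steps bring such methods up to the optimal rate?* We show that neither is the case. The table lists the leading constants in front of $LR^2/N^2$.

| Method | Access to (1.1) | Constant |
|---|---|---|
| FISTA [1] | $T$ | $2$ |
| Two-step inertia (Theorem 3.1) | $T$ | $5/3$ |
| Inertia with a residual term (Theorem 3.1) | $T$ | $200/127<1.575$ |
| Any deterministic method (Theorem 3.2) | $T_c$, $c\le1/L$ | at least $4/3$ |
| OptISTA [8] | $\nabla f$ and $\operatorname{prox}_{cg}$ | $1$ |

The usual analysis adds the convexity inequalities of $f$ and $g$ with equal weights. Our improvement comes from weighting them differently, although the algorithm never sees the two functions separately. The weights are multipliers of Zames–Falb type [22], whose use in optimization goes back to Lessard et al. [11]; see also the frequency-domain analysis of strongly convex problems in [17]. Our lower bound develops the chain constructions of Drori [4] and Jang et al. [8], using a resisting oracle [15].

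Section 2 fixes the model and collects two lemmas. Section 3 contains the algorithm and both bounds. Section 4 treats the least-squares problems of [20], and Section 5 concludes.

## 2. PRELIMINARIES

**Definition 2.1.** Let $\kappa\in(0,2)$. A *fixed-point method with $N$ evaluations and step bound $\kappa$* is given $H$, $L$, $R$ and a starting point $x^{\rm in}$. It makes $N$ queries $(y,c)\in H\times(0,\kappa/L]$, receives $T_cy$ for each, and returns a point $\bar x$. The queries and the output may be arbitrary deterministic functions of the earlier answers. We put

$$\mathcal R_N(\kappa)=\inf_{\text{methods}}\ \sup\ \frac{F(\bar x)-F^*}{LR^2},$$

where the supremum runs over all dimensions and all problems (1.1) with $\operatorname{dist}(x^{\rm in},S_*)\le R$.

By scaling, $\mathcal R_N(\kappa)$ does not depend on $L$ or $R$. For a fixed outer function $\varphi$, the algorithms of [18, 19, 20] are fixed-point methods.

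**Lemma 2.1** ([1, 16]). *For all $u,v\in H$, $x^*\in S_*$ and $K\ge1$:*

(i) $f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\frac1{2L}\|\nabla f(u)-\nabla f(v)\|^2$;

(ii) $F(Tu)\le F(v)+\frac L2(\|u-v\|^2-\|Tu-v\|^2)$;

(iii) $\|T^Ku-x^*\|\le\|u-x^*\|$ *and* $F(T^Ku)-F^*\le\frac L{2K}\|u-x^*\|^2$.

Sequences are indexed by $\mathbb Z$, and $w$ denotes the shift $(ws)_n=s_{n-1}$. A *filter* is a real Laurent series $P=\sum_kP_kw^k$ with geometrically decaying coefficients. We also regard it as a function on the circle $|w|=1$. For positive weights $\chi_n$, we write $\|s\|_\chi^2=\sum_n\chi_n\|s_n\|^2$.

**Lemma 2.2.** *Let $m\ge2$ and $1-1/m\le\chi_{n+1}/\chi_n\le1$. Let $\sigma_n\in[0,1]$ satisfy $|\sigma_{n+1}-\sigma_n|\le1/m$. Put $C_P=2\sum_k(1+|k|)e^{|k|/m}|P_k|$. Then $\|Ps\|_\chi\le C_P\|s\|_\chi$, and*

$$\|P(\sigma s)-\sigma Ps\|_\chi\le\frac{C_P}m\|s\|_\chi,\qquad\|P(\sigma\sqrt\chi\,s)-\sigma\sqrt\chi\,Ps\|_{\ell^2}\le\frac{C_P}m\|s\|_\chi .$$

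*Proof.* For $P=w^k$, use $|\sigma_n-\sigma_{n-k}|\le|k|/m$ and $e^{-|k|/m}\le\sqrt{\chi_n/\chi_{n-k}}\le e^{|k|/m}$. Then sum over $k$. □

For a fixed filter, $C_P$ is bounded for all large $m$.

## 3. MAIN RESULTS

---

**Algorithm 1** Two-Step Inertial Fixed-Point Algorithm

**Initialization:** Choose $d\in[0,1)$ and $\rho\ge0$. Given $N\ge81$, let $m=\lfloor N^{1/4}\rfloor$, $K=m^3$ and $N'=N-K$. For $n\le0$, put $x_n=y_n=T^Kx^{\rm in}$ and $t_n=m$.

For $n=1,\dots,N'$:

**Step 1.** Compute $t_n=\frac12\big(1+\sqrt{1+4t_{n-1}^2}\big)$ and

$$\theta_n=\frac{(1+d)t_{n-1}-1}{t_n},\qquad\delta_n=-\frac{d(t_{n-2}-1)}{t_n},\qquad\rho_n=\frac{\rho\,t_{n-1}}{t_n}.$$

**Step 2.** Compute

$$\begin{aligned}y_n&=x_{n-1}+\theta_n(x_{n-1}-x_{n-2})+\delta_n(x_{n-2}-x_{n-3})+\rho_n(x_{n-1}-y_{n-1}),\\ x_n&=Ty_n.\end{aligned}$$

**Output:** the mean $\bar x$ of the last $K$ iterates $x_n$.

---

The algorithm evaluates $T$ exactly $N$ times. For $\rho=0$ it uses the rule (1.2), with $\theta_n\to1+d$ and $\delta_n\to-d$. For $d=\rho=0$ it uses the rule of FISTA. The residual term, with $\rho=1$, appears in the methods of Güler [6] and of Kim and Fessler [9] for a single function.

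**Theorem 3.1.** *Suppose that $(d,\rho)=(1/6,0)$, or that $d=0$ and $0\le\rho\le0.27$. There are constants $C$ and $N_0$, depending only on $(d,\rho)$, such that for every $N\ge N_0$ and every problem (1.1) with $\operatorname{dist}(x^{\rm in},S_*)\le R$,*

$$F(\bar x)-F^*\le\Big(\frac{2(1-d)}{1+\rho}+CN^{-1/8}\Big)\frac{LR^2}{N^2}.$$

The proof rests on one inequality for filters. Put $\lambda_0=7$, and for $k\ge1$ put $\lambda_k=2^{-k}$ and $h_k=\lambda_{k-1}-\lambda_k$. Define

$$\Lambda_f=\sum_{k\ge0}\lambda_kw^k=\frac{7-3w}{1-w/2},\qquad\Lambda_g=10-2w^{-1},\qquad E=\frac{2w^{-1}}{1-w/2}.$$

Direct calculation gives

$$\Lambda_f(1)=\Lambda_g(1)=8,\qquad\Lambda_f-\Lambda_g=(1-w)^2E.\tag{3.1}$$

The algorithm enters through the filters

$$J=\frac{1+\rho w}{1-dw},\qquad B_J=\frac{J(1)-J}{1-w}.$$

For sequences $\gamma,\alpha$ in $H$, set

$$\begin{aligned}D_n(J)={}&\big\langle\gamma_n,((8J(1)-16B_J-4w^{-1}J)\gamma)_n\big\rangle+2\big\langle\alpha_{n+1},((\Lambda_f-EJ)\gamma)_n\big\rangle\\&+\sum_{k\ge1}h_k\|\alpha_n+\dots+\alpha_{n-k+1}\|^2 .\end{aligned}$$

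**Lemma 3.1.** *For each $J$ allowed in Theorem 3.1, including $J=1$, there is $\mu>0$ such that $\sum_nD_n(J)\ge\mu(\|\gamma\|_{\ell^2}^2+\|\alpha\|_{\ell^2}^2)$ for all $\gamma,\alpha\in\ell^2(\mathbb Z;H)$.*

*Proof.* By Parseval's identity and continuity, it suffices to prove $S>0$ and $XS>|\Lambda_f-EJ|^2$ on the unit circle, where

$$X=\operatorname{Re}\big(8J(1)-16B_J-4w^{-1}J\big),\qquad S=\sum_kh_k|1+\dots+w^{k-1}|^2.$$

Let $c=\operatorname{Re}w$ and $w\neq1$. For $k=1,0,-1,-2$, the quantity $2\operatorname{Re}\frac{w^k}{1-w}$ equals $-1$, $1$, $1+2c$ and $4c^2+2c-1$, respectively. Since $\sum_kh_k(1-w^k)=(1-w)\Lambda_f$, we obtain

$$X=2\operatorname{Re}\frac{\Lambda_gJ}{1-w},\qquad S=2\operatorname{Re}\frac{\Lambda_f}{1-\bar w}=\frac{9-6c}{|1-w/2|^2}>0.$$

The formulas in terms of $c$ extend to $w=1$ by continuity. It remains to show that

$$\Delta:=(9-6c)X-|7-3w-2w^{-1}J|^2>0.$$

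If $J=1+\rho w$, then $X=8-12\rho-4c$, and the squared modulus is $(7-2\rho-5c)^2+1-c^2$. Hence

$$\Delta=22-80\rho-4\rho^2+(52\rho-14)c.$$

Its values at $c=1$ and $c=-1$ are $8-28\rho-4\rho^2$ and $36-132\rho-4\rho^2$. Both are positive for $0\le\rho\le0.27$.

If $J=6/(6-w)$, then $|6-w|^2X=6(36-40c+8c^2)$ and

$$|(7-3w)(6-w)-12w^{-1}|^2=1690-3042c+1704c^2-288c^3.$$

Hence $|6-w|^2\Delta=254-414c+168c^2$, which is at least $8$ on $[-1,1]$. □

*Proof of Theorem 3.1.* We may assume that $L=R=1$, $0\in S_*$ and $\|x^{\rm in}\|\le1$. Moving the linear function $\langle\nabla f(0),\cdot\rangle$ from $f$ to $g$ changes neither $F$ nor $T$. After subtracting constants, we therefore have

$$f,g\ge0,\qquad f(0)=g(0)=0,\qquad\nabla f(0)=0.$$

Lemma 2.1 gives

$$\|\nabla f\|^2\le2f,\qquad\|x_0\|\le1,\qquad F(x_0)\le\frac1{2m^3}.\tag{3.2}$$

For $n\ge1$ we have $t_n^2-t_n=t_{n-1}^2$ and $\frac12\le t_n-t_{n-1}\le1$, and the ratio $t_{n-1}/t_n$ is increasing. Below, $m$ is large and all implied constants depend only on $(d,\rho)$.

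**Step 1: reformulation and continuation.** For a sequence $s$, put $\hat s_n=t_ns_n-(t_n-1)s_{n-1}$. Define

$$z=\hat x,\qquad\xi_n=z_{n-1}-z_n,\qquad G_n=y_n-x_n,\qquad\gamma_n=t_nG_n.$$

The definition of $y_n$ is equivalent to

$$t_ny_n=(t_n-1)x_{n-1}+z_{n-1}-e_n,\quad\text{that is,}\quad\xi_n=\gamma_n+e_n,\tag{3.3}$$

with $e_n=d\xi_{n-1}+\rho\gamma_{n-1}$. Thus $e_n=((J-1)\gamma)_n$, which involves only $\gamma_k$ with $k<n$.

For the analysis, we continue the iteration beyond $N'$ and deform it slowly into FISTA. This is a version of the homotopy argument of [13]. Let $\tau_n=1$ for $n\le N'$, and $\tau_n=\max\{0,1-(n-N')/m^2\}$ afterwards. For all $n\ge1$, use (3.3) and $x_n=Ty_n$ with

$$e=(J-1)(\tau\gamma).\tag{3.4}$$

The iterates up to $N'$ are unchanged.

Since $\tau\gamma$ has finite support, $\sum_n\|e_n\|<\infty$. Lemma 2.1(ii), with $u=y_n$ and $v=(1-1/t_n)x_{n-1}$, gives

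$$t_n^2F(x_n)+\tfrac12\|z_n\|^2\le t_{n-1}^2F(x_{n-1})+\tfrac12\|z_{n-1}-e_n\|^2.$$

The square root of the left side thus increases by at most $\|e_n\|$ at step $n$. So $z_n$, $\gamma_n$ and $F(x_n)$ are bounded. Each $x_n$ is a convex combination of $x_{n-1}$ and $z_n$, so $x_n$ and $y_n$ are bounded too.

Put

$$f_n=f(y_n),\qquad g_n=g(x_n),\qquad a_n=\nabla f(y_n),\qquad\alpha_n=t_n(a_n-a_{n-1}).$$

Then $G_n-a_n\in\partial g(x_n)$ for $n\ge1$, and $\gamma_n=\xi_n=\alpha_n=0$ for $n\le0$.

Fix an integer $\nu\in[1,N']$. Let $q=1-1/m$, $\chi_n=q^{\max\{0,n-\nu\}}$ and $\pi_n=\chi_n-\chi_{n+1}$. Thus $\pi_n=0$ for $n<\nu$, and $\pi_n=\chi_n/m$ for $n\ge\nu$. Define

$$U=\sum_{n\ge1}\chi_nt_n\|a_n\|^2,\qquad V=\sum_{n\ge1}\pi_nt_n^2(f_n+g_n),\qquad\Gamma=1+U+V+\|\gamma\|_\chi^2+\|\alpha\|_\chi^2.$$

By the boundedness just proved, these series and those below converge absolutely. We call a term *negligible* if it is $O(m^{-1/2}\Gamma)$.

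**Step 2: the convexity inequalities.** For a bounded sequence $s$,

$$\begin{aligned}(\Lambda_f\hat s)_n&=8s_n+\sum_{k\ge1}\omega_{n,k}(s_n-s_{n-k}),\\(\Lambda_g\hat s)_n&=8s_n+10(t_n-1)(s_n-s_{n-1})+2t_{n+1}(s_n-s_{n+1}),\end{aligned}$$

where $\omega_{n,k}=\lambda_{k-1}(t_{n-k+1}-1)-\lambda_kt_{n-k}$. Since $\lambda_{k-1}\le2h_k$,

$$0\le h_k(t_{n-k}-2)\le\omega_{n,k}\le h_kt_{n-k}.\tag{3.5}$$

Apply Lemma 2.1(i) at $u=y_n$, with $v=0$ and $v=y_{n-k}$. Apply the subgradient inequality for $g$ at $x_n$, with the points $0$, $x_{n-1}$ and $x_{n+1}$. Adding these with the weights above, and using $\hat y=z+\hat G$ and (3.1), we obtain for $n\ge1$

$$\begin{aligned}&(\Lambda_f\hat f+\Lambda_g\hat g)_n+4\|a_n\|^2+\frac12\sum_k\omega_{n,k}\|a_n-a_{n-k}\|^2\\&\qquad\le\big\langle a_n,(\Lambda_f\hat G-(1-w)E\xi)_n\big\rangle+\langle G_n,(\Lambda_gz)_n\rangle.\end{aligned}\tag{3.6}$$

We multiply (3.6) by $\chi_nt_n$ and sum over $n\ge1$. The term $4\|a_n\|^2$ gives $4U$. Steps 3–6 treat the other four terms in order.

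**Step 3: function values.** For $n\ge1$ we have $t_n\hat s_n=t_n^2s_n-t_{n-1}^2s_{n-1}$. After discarding the nonnegative terms $\hat f_i=f_0$ with $i\le0$, the sum becomes

$$\sum_{n\ge1}W_n^f(t_n^2f_n-t_{n-1}^2f_{n-1})+\sum_{n\ge1}W_n^g(t_n^2g_n-t_{n-1}^2g_{n-1}).$$

Here $W_n^f=\sum_k\lambda_k\chi_{n+k}t_{n+k}/t_n$, $W_1^g=10$, and $W_n^g=10\chi_n-2\chi_{n-1}t_{n-1}/t_n$ for $n\ge2$. The monotonicity of $t_{n-1}/t_n$ gives

$$\begin{aligned}W_n^f-W_{n+1}^f&\ge\sum_k\lambda_k\pi_{n+k}\ge\Lambda_f(q)\pi_n,\\ W_n^g-W_{n+1}^g&\ge10\pi_n-2\pi_{n-1}\ge\Lambda_g(q)\pi_n.\end{aligned}$$

Both $\Lambda_f(q)$ and $\Lambda_g(q)$ equal $8+O(1/m)$. Also $W_1^f=O(1)$, and $t_0^2(f_0+g_0)\le1/(2m)$ by (3.2). Summation by parts shows that the function values contribute at least $8V$, up to a negligible term.

**Step 4: gradient differences.** We have $a_n-a_{n-k}=\sum_{0\le i<k}\alpha_{n-i}/t_{n-i}$. By (3.5), for $0\le i,j<k$,

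$$\Big|\frac{t_n\omega_{n,k}}{t_{n-i}t_{n-j}}-h_k\Big|\le\frac{(k+2)h_k}m.$$

Since $\chi$ is nonincreasing and $\sum_kk^3h_k<\infty$, this contribution equals

$$\frac12\sum_n\chi_n\sum_kh_k\|\alpha_n+\dots+\alpha_{n-k+1}\|^2$$

up to a negligible term.

**Step 5: the inner product with $a_n$.** We have $\|\hat G_n-(\gamma_n-\gamma_{n-1})\|\le\|\gamma_{n-1}\|/t_{n-1}$. Replacing $\hat G$ by $(1-w)\gamma$ therefore changes the sum by at most

$$\sum_{n\ge1}\chi_n\|a_n\|\sum_{k\ge0}(k+2)\lambda_k\|\gamma_{n-k-1}\|=O\big(\sqrt{U/m}\,\|\gamma\|_\chi\big),$$

which is negligible.

Put $p=\Lambda_f\gamma-E\xi$ and $A_n=\chi_nt_na_n$. Then $p_n=0$ for $n<0$, and $\|p\|_\chi=O(\|\gamma\|_\chi)$ by Lemma 2.2. The remaining sum is

$$\sum_{n\ge1}\langle A_n,p_n-p_{n-1}\rangle=-\langle A_0,p_0\rangle-\sum_{n\ge0}\langle A_{n+1}-A_n,p_n\rangle,$$

where

$$A_{n+1}-A_n=\chi_{n+1}\alpha_{n+1}+\chi_{n+1}(t_{n+1}-t_n)a_n-\pi_nt_na_n.$$

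By (3.2), $\|A_0\|\le m^{-1/2}$. By the Cauchy–Schwarz inequality and (3.2), the last two terms of $A_{n+1}-A_n$ contribute at most

$$\Big(\sqrt{m^{-3}+U/m}+\sqrt{2V/m}\Big)\|p\|_\chi.$$

Up to negligible terms, the whole contribution is thus $-\sum_n\chi_n\langle\alpha_{n+1},p_n\rangle$.

**Step 6: the inner product with $G_n$.** Put $r_n=1+(J(1)-1)\tau_n$ and $\tilde z=z-B_J(\tau\gamma)$. By (3.3) and (3.4), $\tilde z_{n-1}-\tilde z_n=r_n\gamma_n$. Also $\tilde z_0=x_0$ and $(\Lambda_gz)_n=8z_n+2\xi_{n+1}$. Hence

$$\langle\gamma_n,(\Lambda_gz)_n\rangle=\frac4{r_n}\big(\|\tilde z_{n-1}\|^2-\|\tilde z_n\|^2\big)-4r_n\|\gamma_n\|^2+\big\langle\gamma_n,8(B_J(\tau\gamma))_n+2\xi_{n+1}\big\rangle.$$

The sequence $\chi_n/r_n$ is nonincreasing. Indeed, $r_{n+1}\ne r_n$ only if $n\ge N'\ge\nu$, and then $r_{n+1}/r_n\ge1-m^{-2}\ge q$. So the weighted sum of the first term on the right is at most $4\|x_0\|^2/r_1\le4/J(1)$.

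**Step 7: conclusion.** By Lemma 2.2, the factor $\tau$ can be moved outside each filter at negligible cost. Steps 2–6 then give

$$8V+4U+\frac12\sum_n\chi_n\big[\tau_nD_n(J)+(1-\tau_n)D_n(1)\big]\le\frac4{J(1)}+O(m^{-1/2}\Gamma).\tag{3.7}$$

Both $\sqrt\tau$ and $\sqrt{1-\tau}$ are admissible as $\sigma$ in Lemma 2.2. Apply Lemma 3.1 with $J$ to $\sqrt{\tau\chi}\,(\gamma,\alpha)$, and with $1$ to $\sqrt{(1-\tau)\chi}\,(\gamma,\alpha)$. Lemma 2.2 moves these weights outside the filters at negligible cost; the squares of its constants for $1+\dots+w^{k-1}$ are summable against $h_k$. Thus the sum in (3.7) is at least $\mu(\|\gamma\|_\chi^2+\|\alpha\|_\chi^2)$, up to a negligible term, for some $\mu>0$.

Since $\Gamma$ is finite, (3.7) now forces $\Gamma=O(1)$ for large $m$. It follows that $V\le\frac1{2J(1)}+O(m^{-1/2})$. Smoothness of $f$ gives

$$t_n^2F(x_n)\le t_n^2(f_n+g_n)+t_n\|a_n\|\|\gamma_n\|+\tfrac12\|\gamma_n\|^2.$$

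Using $\pi_n\le\chi_n/m$ and (3.2), we conclude that

$$\sum_{n\ge\nu}(1-q)q^{n-\nu}t_n^2F(x_n)\le\frac1{2J(1)}+O(m^{-1/2}).$$

Sum this over the $K+m^2$ integers $\nu\in(N'-K-m^2,N']$. Each of the last $K$ indices $n\le N'$ receives total weight at least $1-e^{-m}$, and satisfies $t_n\ge(N-2K)/2$. Since $K/N\le1/m$ and $F$ is convex,

$$F(\bar x)\le\Big(\frac2{J(1)}+O(m^{-1/2})\Big)\frac1{N^2}.$$

This is the assertion, because $J(1)=(1+\rho)/(1-d)$. □

**Remark 3.1.** The leading constant in Theorem 3.1 is exact for Algorithm 1. Take $L=1$, $x^{\rm in}=1$, $f=0$, and $g(x)=\varepsilon x$ on $[0,\infty)$, with $\varepsilon=4/(J(1)N^2)$. While the constraint is inactive, $\gamma_n=\varepsilon t_n$. Uniformly in $n\le N'$, this gives $z_n=1-n^2/N^2+o(1)$ and $x_n=1-n^2/(2N^2)+o(1)$. The constraint therefore stays inactive, and $N^2F(\bar x)\to2/J(1)$. In particular, the initial steps and the final averaging alone do not improve on FISTA.

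We now turn to the lower bound. Its proof uses separate notation.

**Theorem 3.2.** *For every $\kappa\in(0,2)$,*

$$\liminf_{N\to\infty}N^2\,\mathcal R_N(\kappa)\ge\frac4{\kappa(4-\kappa)}>1.$$

*Proof.* Take $L=1$, $x^{\rm in}=0$, $R=\sqrt{N+1}$ and $H=\mathbb R^{2N+2}$. Put $s=\kappa/2$ and $D_0=s(2-s)$, and fix $D>D_0$. For $k\ge0$, let

$$\varepsilon_k=\frac1{D(k+k_0)},\qquad p_k=s\varepsilon_k,\qquad q_k=(1-s)\varepsilon_k,\qquad r_k=s^2(1-s)\varepsilon_k^2.$$

Since $\varepsilon_{k+1}=\varepsilon_k-D\varepsilon_k^2+O(\varepsilon_k^3)$, we have

$$\begin{aligned}(p_k-r_k)(1+r_k-p_k)-p_{k+1}(1+r_{k+1})&=s(D-D_0)\varepsilon_k^2+O(\varepsilon_k^3),\\(q_k+r_k)(1-\kappa\varepsilon_k)-q_{k+1}&=(1-s)(D-D_0)\varepsilon_k^2+O(\varepsilon_k^3).\end{aligned}\tag{3.8}$$

Choose $k_0$, independently of $N$, so that both expressions are positive and $r_k<p_k<1$ for all $k$.

**The functions.** Let $u_0,\dots,u_N$ be orthonormal vectors, to be chosen below, and write $x[k]=\langle x,u_k\rangle$. Put

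$$a_k=p_ku_k+\sum_{i<k}r_iu_i,\qquad b_k=q_ku_k-\sum_{i<k}r_iu_i,$$

and define the affine functions

$$\ell_k(x)=-\langle a_k,x\rangle-\sum_{i<k}p_i(p_i-r_i),\qquad\ell_k'(x)=-\langle b_k,x\rangle-\sum_{i<k}\kappa\varepsilon_i(q_i+r_i).$$

They satisfy

$$\begin{aligned}\ell_k(x)-\ell_{k+1}(x)&=(p_k-r_k)(p_k-x[k])+p_{k+1}x[k+1],\\\ell_k'(x)-\ell_{k+1}'(x)&=(q_k+r_k)(\kappa\varepsilon_k-x[k])+q_{k+1}x[k+1].\end{aligned}\tag{3.9}$$

Let $\iota$ be the indicator function of the ball $\{\|x\|\le R\}$. Define

$$h^{(k)}=\max_{i\le k}\ell_i,\qquad f^{(k)}(x)=\min_v\Big\{h^{(k)}(v)+\tfrac12\|v-x\|^2\Big\},\qquad g^{(k)}=\max_{i\le k}\ell_i'+\iota.$$

These functions depend only on $u_0,\dots,u_k$. The function $f^{(k)}$ is convex, and its gradient $I-\operatorname{prox}_{h^{(k)}}$ is $1$-Lipschitz. Our problem is $f=f^{(N)}$, $g=g^{(N)}$. It has a minimizer in the ball.

**One evaluation reveals one direction.** Suppose that $y[i]=0$ for all $i\ge k$, and let $0<c\le\kappa$. We claim that $T_cy$ is the same for $(f,g)$ and for $(f^{(k)},g^{(k)})$.

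We have $v:=\operatorname{prox}_{h^{(k)}}y=y+\bar a$ with $\bar a\in\operatorname{conv}\{a_0,\dots,a_k\}$. Thus $v[k]\le p_k$, and $v[i]=0$ for $i>k$. By (3.9), $\ell_k(v)\ge\dots\ge\ell_N(v)$, so $h^{(N)}(v)=h^{(k)}(v)$. Since $h^{(N)}\ge h^{(k)}$ everywhere, $v=\operatorname{prox}_{h^{(N)}}y$. Hence $\nabla f(y)=\nabla f^{(k)}(y)=-\bar a$.

Next, $x:=\operatorname{prox}_{cg^{(k)}}(y+c\bar a)$ satisfies

$$(1+\beta)x=y+c(\bar a+\bar b)$$

for some $\beta\ge0$ and $\bar b\in\operatorname{conv}\{b_0,\dots,b_k\}$. Thus $x[k]\le\kappa\varepsilon_k$, and $x[i]=0$ for $i>k$. The second line of (3.9) gives $g(x)=g^{(k)}(x)$. As before, $x=\operatorname{prox}_{cg}(y+c\bar a)$, which proves the claim.

**Choice of the directions.** Fix a method. Denote its query points by $y_0,\dots,y_{N-1}$ and its output by $y_N$. When $y_k$ is produced, choose a unit vector $u_k$ orthogonal to $y_0,\dots,y_k$ and to $u_0,\dots,u_{k-1}$. If $k<N$, answer with the operator of $(f^{(k)},g^{(k)})$. By the claim, every answer is correct for the final problem. Moreover, $y_N[N]=0$.

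**The error.** We have $f\ge\ell_N-\frac12\|a_N\|^2$, $g\ge\ell_N'$ and $a_N+b_N=\varepsilon_Nu_N$. Hence

$$F(x)\ge C_0-\varepsilon_Nx[N],\qquad C_0:=\ell_N(0)+\ell'_N(0)-\tfrac12\|a_N\|^2.\tag{3.10}$$

In particular, $F(y_N)\ge C_0$.

Let $z=u_0+\dots+u_{N-1}+(1-p_N)u_N$, which lies in the ball. By (3.8) and (3.9), $\ell_k'(z)$ increases with $k$, so $g(z)=\ell_N'(z)$.

The point $v=z+a_N$ has $v[k]=1+r_k$ for $k<N$, and $v[N]=1$. The same formulas show that $\ell_k(v)$ increases with $k$. Therefore

$$f(z)\le\ell_N(v)+\tfrac12\|a_N\|^2=\ell_N(z)-\tfrac12\|a_N\|^2.$$

So equality holds in (3.10) at $z$, and

$$\frac{F(y_N)-F^*}{R^2}\ge\frac{\varepsilon_N(1-p_N)}{N+1}=\frac{1-p_N}{D(N+k_0)(N+1)}.$$

Let $N\to\infty$, and then let $D$ decrease to $D_0=\kappa(4-\kappa)/4$. □

Taking $(d,\rho)=(0,0.27)$ and $\kappa=1$ answers the question of Section 1.

**Corollary 3.1.**

$$\frac43\le\liminf_{N\to\infty}N^2\mathcal R_N(1)\le\limsup_{N\to\infty}N^2\mathcal R_N(1)\le\frac{200}{127}<1.575.$$

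**Remark 3.2.** The step sizes allowed in [20] satisfy $\sup_nc_n<2/L$. Theorem 3.2 therefore applies to that algorithm for every choice of its parameters. It also applies to all deterministic variants with more inertial terms or more averaging stages. Per evaluation, none of them reaches the inner rate of OptISTA.

## 4. APPLICATIONS

The inner problems used in [20] to train extreme learning machines have the form $\|\mathbf H\beta-\mathbf T\|^2+\lambda\|\beta\|_1$. When $f$ is quadratic, a forward–backward step is a proximal step for $F$ in another metric, as in [3]. This allows a larger second inertial term, and neither the initial steps nor the averaging is needed.

**Theorem 4.1.** *Let $f$ be quadratic, $0\le d\le1/3$ and $\rho=0$. Run Steps 1 and 2 of Algorithm 1 with $x_n=y_n=x^{\rm in}$ and $t_n=0$ for $n\le0$. Then, for every $n\ge1$,*

$$F(x_n)-F^*\le\frac{(1-d)LR^2}{2t_n^2}\le\frac{2(1-d)LR^2}{(n+1)^2}.$$

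*For $d=1/3$, this is two thirds of the bound of FISTA.*

*Proof.* Assume $0\in S_*$, $\|x_0\|\le R$ and $F^*=0$. Let $M=LI-\nabla^2f\succeq0$, and write $\langle u,v\rangle_M=\langle Mu,v\rangle$. We use $z$, $\xi$, $G$ and $\gamma$ from Step 1 of the proof of Theorem 3.1.

Since $f$ is quadratic, $MG_n\in\partial F(x_n)$. The subgradient inequalities at $x_n$, with the points $0$ and $x_{n-1}$, give

$$t_n^2F(x_n)-t_{n-1}^2F(x_{n-1})\le\langle\gamma_n,z_n\rangle_M,\tag{4.1}$$

where the second term on the left is absent for $n=1$. By (3.3),

$$-\gamma_n=(1-3d)(z_n-z_{n-1})+d(3z_n-4z_{n-1}+z_{n-2}).$$

We use $2\langle z_n-z_{n-1},z_n\rangle_M\ge\|z_n\|_M^2-\|z_{n-1}\|_M^2$ and the identity

$$2\langle3z_n-4z_{n-1}+z_{n-2},z_n\rangle_M=Q_n-Q_{n-1}+\|z_n-2z_{n-1}+z_{n-2}\|_M^2,$$

where $Q_n=\|z_n\|_M^2+\|2z_n-z_{n-1}\|_M^2$. This is the G-stability identity of the second-order backward differentiation formula; see [2]. Since $Q_0=2\|x_0\|_M^2$, summing (4.1) gives

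$$t_n^2F(x_n)\le\Big(\frac{1-3d}2+d\Big)\|x_0\|_M^2\le\frac{1-d}2LR^2.$$

Finally, $t_n\ge(n+1)/2$. □

The same summation gives an $O(n^{-2})$ rate for any $t_0\ge0$ and any three starting points in $\operatorname{dom}g$. The next result shows that this fails beyond $d=1/3$. Its proof uses cycles on roots of unity, as Goujaud et al. [5] did for the heavy-ball method.

**Proposition 4.1.** *Let $1/3<d<1$, $\theta_n\to1+d$ and $\delta_n\to-d$, with $\delta_n\ne0$ for all $n$. There are a finite convex function $g$ on $\mathbb R^2$ and three starting points for which (1.2), with $f=0$, $L=1$ and $x_n=Ty_n$, gives $F(x_n)\not\to F^*$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Choose an integer $k\ge6$ such that $\omega=2\pi/k$ satisfies

$$d\sin\tfrac{3\omega}2>\sin\tfrac\omega2,\qquad d\sin\tfrac{5\omega}2<\sin\tfrac{3\omega}2.$$

A large $k$ works if $d\le1/2$, and $k=6$ works otherwise. Let $P$ be the polygon with vertices $X_n=e^{in\omega}$. Let $Y_n$ be the extrapolation (1.2) of these points with the limiting coefficients. Then

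$$Y_n-X_n=4\sin^2(\omega/2)\,(e^{-i\omega}-de^{-2i\omega})X_n.$$

The two inequalities say that this vector lies in the interior of the normal cone of $P$ at $X_n$.

Put $g=C\operatorname{dist}(\cdot,P)+\varepsilon\|\cdot\|^2$, with $C$ large and $\varepsilon>0$ small. Then $Y_n-X_n\in\operatorname{int}\partial g(X_n)$, so $T$ equals $X_n$ near $Y_n$. Hence $x_n=X_n$ satisfies the actual recursion from some index $n_0$ on.

For $n=n_0-1,\dots,1$, choose $x_{n-3}$ so that $y_n\in x_n+\partial g(x_n)$. This is possible because $\delta_n\ne0$. The resulting orbit has $F(x_n)=\varepsilon$ for all large $n$, while $F^*=0$. □

**Remark 4.1.** A nonquadratic $f$ is essential in Theorem 3.2. For quadratic $f$, take Güler's parameters $(d,\rho)=(0,1)$. Then $z_n+\gamma_n=z_{n-1}-\gamma_{n-1}$, and (4.1) telescopes to $F(x_n)-F^*\le LR^2/(4t_n^2)$. This is the known bound for his proximal method [6, 8], and its leading constant is $1$.

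**Remark 4.2.** The outer problem used in the experiments of [20] selects the point $x^*\in S_*$ of least norm. It can be handled by the usual Tikhonov penalty, discussed for example in [14]. Apply Theorem 4.1 with $d=1/3$ and $x^{\rm in}=0$ to $f+\frac\varepsilon2\|\cdot\|^2$ and $g$. The penalized minimizer $x_\varepsilon$ satisfies $\|x_\varepsilon\|\le\|x^*\|$ and tends to $x^*$ as $\varepsilon\to0$. Strong convexity gives

$$\|x_N-x_\varepsilon\|^2\le\frac{8(L+\varepsilon)\|x^*\|^2}{3\varepsilon(N+1)^2}.$$

Thus the outputs converge to $x^*$ whenever $\varepsilon=\varepsilon_N\to0$ and $N^2\varepsilon_N\to\infty$.

## 5. CONCLUSIONS

FISTA is not optimal among methods that only evaluate the forward–backward operator. A negative second inertial parameter lowers its worst-case constant from $2$ to $5/3$, and a residual term lowers it below $1.575$. With step sizes at most $1/L$, however, no deterministic fixed-point method has a constant below $4/3$. Access to the operator alone is therefore strictly weaker than separate access to $f$ and $g$.

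The bounds of Section 3 are asymptotic worst-case statements, and we have not tested the algorithms numerically. The exact constant in Corollary 3.1 remains open; our two bounds differ by a factor of less than $1.19$.

## REFERENCES

[1] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

[2] Dahlquist, G. G-stability is equivalent to A-stability. *BIT* **18** (1978), 384–401.

[3] Daubechies, I.; Defrise, M.; De Mol, C. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* **57** (2004), 1413–1457.

[4] Drori, Y. The exact information-based complexity of smooth convex minimization. *J. Complexity* **39** (2017), 1–16.

[5] Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

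[6] Güler, O. New proximal point algorithms for convex minimization. *SIAM J. Optim.* **2** (1992), 649–664.

[7] Iyiola, O.S.; Shehu, Y. Convergence results of two-step inertial proximal point algorithm. *Appl. Numer. Math.* **182** (2022), 57–75.

[8] Jang, U.; Das Gupta, S.; Ryu, E.K. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

[9] Kim, D.; Fessler, J.A. Optimized first-order methods for smooth convex minimization. *Math. Program.* **159** (2016), 81–107.

[10] Kim, D.; Fessler, J.A. Another look at the fast iterative shrinkage/thresholding algorithm (FISTA). *SIAM J. Optim.* **28** (2018), 223–250.

[11] Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26** (2016), 57–95.

[12] Liang, J.; Fadili, J.; Peyré, G. A multi-step inertial forward–backward splitting method for non-convex optimization. arXiv:1606.02118.

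[13] Megretski, A.; Rantzer, A. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* **42** (1997), 819–830.

[14] Merchav, R.; Sabach, S.; Teboulle, M. Dynamic FISTA for convex composite bi-level optimization. arXiv:2407.21221.

[15] Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[16] Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[17] Pokutta, S.; Stellato, B. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

[18] Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27** (2017), 640–660.

[19] Shehu, Y.; Vuong, P.T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **36** (2021), 1–19.

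[20] Suantai, S.; Janngam, K. A novel fixed-point based two-step inertial algorithm for convex bilevel optimization in deep learning data classification. *Carpathian J. Math.* **42** (2026), no. 2, 369–392.

[21] Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* **27** (2017), 1283–1313.

[22] Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** (1968), 89–108.
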